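# A Johnson–Lindenstrauss Lemma for the 2-Sinkhorn Divergence between Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-Sinkhorn divergence* between *Gaussian processes* (GPs) is computed from finite-dimensional marginals. Known guarantees bound the absolute error, which says little when the divergence is small. In this work, we bound the *relative* error. Given $N$ GPs of total variance at most $\kappa$ and regularization $\epsilon$, we show that $\mathcal O\big(\frac{\kappa}{\epsilon\delta}+\frac{\log N}{\delta^2}\big)$ random linear marginals, with a diagonal correction, preserve all pairwise divergences within a factor $1\pm\delta$. No assumption is made on rank, smoothness or separation. For small fixed $\delta$, large $\kappa/\epsilon$ and $N\ge(\kappa/\epsilon)^4$, the dimension $\kappa/\epsilon+\log N$ is optimal among all ways of replacing the GPs by finite-dimensional Gaussians. For marginals at $n$ random locations, the same method gives a relative bias of $\mathcal O((1+\kappa/\epsilon)/n)$.

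## 1. Introduction

*Gaussian processes* model uncertain functions, and their *covariance operators* are often the data to be clustered, averaged or searched (Masarotto et al., 2019). Such tasks depend on the small distances in a data set as much as on the large ones.

*Optimal transport* supplies the distances. Its entropic regularization (Cuturi, 2013) leads to the *Sinkhorn divergence* (Genevay et al., 2018), which has a closed form between Gaussians (Janati et al., 2020; Mallasto et al., 2020; Minh, 2020). Mallasto (2021) asked how many marginals are needed to compute it between GPs, and stated an absolute error of $\mathcal O(\epsilon^{-1}n^{-1/2})$. Minh (2021b) pointed out a flaw in that analysis and proved this rate by another argument. Mallasto also observed that the divergence itself shrinks as $\epsilon$ grows. He concluded that the relative error is what matters, and examined it numerically.

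The model for a relative guarantee is the lemma of Johnson & Lindenstrauss (1984). It extends to divergences that embed in Hilbert space (Abdullah et al., 2015). Subspace embeddings (Sarlós, 2006) extend it to the Wasserstein distance between Gaussians of bounded rank, but GPs typically have infinite rank. For operators of unrestricted rank, the known results on dimension reduction are largely negative (Harrow et al., 2010; Naor et al., 2017; Regev & Vidick, 2019).

In this work, we ask in which dimension the Sinkhorn divergences between $N$ GPs can be reproduced with relative error $\delta$. Our contributions are the following:

- We give a random affine map, independent of the GPs, that works in dimension $\mathcal O\big(\frac{\kappa}{\epsilon\delta}+\frac{\log N}{\delta^2}\big)$ (Theorem 2 and Corollary 1).
- We show that dimension $\Omega(\kappa/\epsilon+\log N)$ is necessary in the range stated above, even for nonlinear maps chosen after seeing the GPs (Theorem 3).
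- We bound the relative bias and the error of marginals taken at random locations (Theorem 1).

## 2. Background

We fix notation and state the results used later.

### 2.1. Gaussian Processes and Optimal Transport

**Covariance operators.** Let $\mathcal X\subset\mathbb R^d$ be compact with a probability measure $\rho$. We identify a centered GP with its covariance operator $K$, a positive trace-class operator on $L^2(\mathcal X,\rho)$. Its *total variance* is $\operatorname{Tr}K$.

**Notation.** $\mathrm{Sym}^+(m)$ is the set of real positive semidefinite $m\times m$ matrices. The Hilbert–Schmidt, trace and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm Tr}$ and $\|\cdot\|_{\rm Op}$. We write $Q[v]=\langle v,Qv\rangle$. The constants $C,c>0$, and those in $\mathcal O(\cdot)$, are absolute. For standard matrix inequalities and principal angles, see Bhatia (1997).

**Sinkhorn divergence.** Put $t_0=\epsilon/4$, and define $g$ by $g(0)=0$ and $g'(s)=s/(t_0+\sqrt{t_0^2+s^2})$. The closed form (Minh, 2020) can be written as
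$$S_\epsilon(A,B)=G(A,A)+G(B,B)-2G(A,B),\qquad G(A,B)=\sum_j g\big(\sigma_j(A^{1/2}B^{1/2})\big),\tag{1}$$
where $\sigma_j$ are singular values. It vanishes only for $A=B$, and $S_{s\epsilon}(sA,sB)=sS_\epsilon(A,B)$. Taking $g(s)=s$ gives the squared Wasserstein distance $W_2^2$.

We use two known facts.

- **(F1)** $S_\epsilon$ is Lipschitz in the Hilbert–Schmidt norm on Hilbert–Schmidt balls, uniformly in the dimension (Minh, 2021a).
- **(F2)** For continuous kernels and i.i.d. $x_i\sim\rho$, the divergence between the matrices $\frac1n K_0(x_i,x_j)$ and $\frac1nK_1(x_i,x_j)$ tends to $S_\epsilon(K_0,K_1)$ in probability (Minh, 2021b).

### 2.2. Concentration

**Quadratic forms.** Let $v$ be uniform on the unit sphere of $\mathbb R^m$, and let $Q$ be symmetric. Apply the Hanson–Wright inequality (Vershynin, 2018) to a Gaussian vector and the traceless part of $Q$. The length and direction of that vector are independent, so
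$$\big\|Q[v]-\tfrac1m\operatorname{Tr}Q\big\|_{L^p}\le \tfrac Cm\big(\sqrt p\,\|Q\|+p\|Q\|_{\rm Op}\big),\qquad p\ge1.\tag{2}$$
For $Q\succeq0$ and $x=\min(1,p/m)$, it follows that
$$\|Q[v]\|_{L^p}\le C\big(\tfrac1m\operatorname{Tr}Q+x\|Q\|_{\rm Op}\big)\le 2Cx\operatorname{Tr}Q.\tag{3}$$

**Martingales.** Consider martingale differences indexed by $m=d,d-1,\dots,n+1$, with conditional $L^p$ norms at most $Cp/m$ for all $p\ge1$. Their conditional moment generating functions are at most $e^{Cs^2/m^2}$ for $|s|\le cn$. The maximal inequality then gives *Bernstein's inequality*: for $1\le u\le n$, with probability at least $1-2e^{-u}$, all partial sums are $\mathcal O(\sqrt{u/n})$.

## 3. Relative Marginal Complexity of Sinkhorn Divergence

We remove marginals one at a time, as in leave-one-out arguments for random matrices (Bai & Silverstein, 2010), and show that the divergence is nearly a martingale. The difficulty is that each term in (1) can be far larger than the divergence, so every estimate must keep their cancellation.

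Sec. 3.1 expresses the cancellation through principal angles. Sec. 3.2 bounds the first-order term of a removal, and Sec. 3.3 the remainder. Sec. 3.4 sums the steps.

In Sec. 3.1–3.3, $A,B\in\mathrm{Sym}^+(m)$, $\Delta=A-B$ and $S=S_\epsilon(A,B)$. Integrals without limits are over $t\ge t_0$ with respect to $dt$.

### 3.1. Principal Angles

For $t>0$, put $a=A/t$ and $b=B/t$. Let $\theta_1(t)\ge\dots\ge\theta_m(t)$ be the principal angles between the graphs of $a$ and $b$ in $\mathbb R^{2m}$. Their cosines and sines are the singular values of
$$(I+a^2)^{-1/2}(I+ab)(I+b^2)^{-1/2}\quad\text{and}\quad(I+a^2)^{-1/2}(a-b)(I+b^2)^{-1/2}.\tag{4}$$
Hence
$$L_t:=\sum_j\log(1+\tan^2\theta_j)=\log\frac{\det(I+a^2)\det(I+b^2)}{\det(I+ab)^2}.$$
This function of the angles is known as the squared Martin distance (De Cock & De Moor, 2002).

Let $w(t)=(1-t_0^2/t^2)_+^{1/2}$. The substitution $y=\sqrt{t^2-t_0^2}$ gives
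$$\frac2\pi\int\frac{w}{t^2+s^2}=\frac1{t_0+\sqrt{t_0^2+s^2}},\qquad\frac2\pi\int\frac{1/w}{t^2+s^2}=\frac1{\sqrt{t_0^2+s^2}}.\tag{5}$$
Multiply by $s$ and integrate in $s$. This shows that $g(s)$ and $sg'(s)$ are the integrals of $\frac1\pi\log(1+s^2/t^2)$ against $w$ and $1/w$, respectively. Therefore
$$S=\frac1\pi\int wL_t,\qquad \dot S:=\frac{d}{ds}\Big|_{s=1}S_\epsilon(sA,sB)=\frac1\pi\int\frac{L_t}{w}.\tag{6}$$

Positivity of $A$ and $B$ limits how fast the angles can move.

**Lemma 1.** *For each $j$, $t\tan\theta_j(t)$ is nondecreasing and $t^{-1}\tan\theta_j(t)$ is nonincreasing.*

*Proof.* The unitaries $U_a=(I+ia)(I-ia)^{-1}$ and $U_b$ satisfy
$$U_a+U_b=2(I-ia)^{-1}(I+ab)(I-ib)^{-1},\qquad U_a-U_b=2i(I-ia)^{-1}(a-b)(I-ib)^{-1}.$$
By (4), the eigenvalues of $U=U_aU_b^*$ are $e^{\pm2i\theta_j}$, with one sign for each $j$. Also, $(U-I)(U+I)^{-1}$ is similar to $i(a-b)(I+ab)^{-1}$. So, with $s=t^{-2}$, the matrix $\Delta(I+sAB)^{-1}$ is diagonalizable, with real eigenvalues of absolute values $t\tan\theta_j$.

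The multiplicity of an eigenvalue $\nu>0$ equals $\dim\ker(f_{\nu,s}(A)-B)$, where
$$f_{\nu,s}(x)=\frac{x-\nu}{1+\nu sx}.$$
The symmetric matrix $f_{\nu,s}(A)-B$ decreases strictly in $\nu$ and is negative definite for large $\nu$. The number of eigenvalues above $\nu$ is therefore the number of positive eigenvalues of $f_{\nu,s}(A)-B$.

Let $s'<s$. The ratio $f_{\nu,s'}/f_{\nu,s}=(1+\nu sx)/(1+\nu s'x)$ increases in $x\ge0$. Let $\eta\ge1$ be its value at $x=\nu$, where both functions change sign. Then $f_{\nu,s'}\ge\eta f_{\nu,s}$, and since $B\succeq0$,
$$f_{\nu,s'}(A)-B\succeq\eta\,(f_{\nu,s}(A)-B).$$
Thus the number of eigenvalues above $\nu$ is nondecreasing in $t$. Exchanging $A$ and $B$ handles those below $-\nu$, which proves the first claim.

For invertible $A$, swapping the two halves of $\mathbb R^{2m}$ maps the graph of $A/t$ to that of $A^{-1}/t^{-1}$. The second claim follows from the first and continuity. ∎

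**Lemma 2.** *The following hold.*

*(a) $|t\,\partial_tL_t|\le2L_t$ and $\int L_t\le\pi\dot S\le2\pi S$.*

*(b) For $\frac12\le s\le2$, $S_\epsilon(sA,sB)$ lies in $[S/4,4S]$ and equals $S+(s-1)\dot S+\mathcal O((s-1)^2S)$.*

*(c) For $t\ge t_0$, $\ \tau_t:=\sum_j\sin^2\theta_j/\cos\theta_j\le CS/t$.*

*(d) Let $(\alpha_i,u_i)$ and $(\alpha_j',u_j')$ be orthonormal eigensystems of $A$ and $B$. Then*
$$\sum_{i,j}\frac{\langle u_i,\Delta u_j'\rangle^2}{\epsilon+\alpha_i+\alpha'_j}\le CS.$$

*Proof.* By Lemma 1 and concavity of the logarithm, $L_{st}/L_t$ lies between $s^{-2}$ and $s^2$. By (6), scaling $A$ and $B$ by $s$ changes $S$ and $\dot S$ by factors in the same range. This gives (a) and (b).

For (c), restrict (6) to $[2t,\infty)$ and use Lemma 1:
$$S\ge ct\sum_j\int_2^\infty\log\Big(1+\frac{\tan^2\theta_j(t)}{y^2}\Big)dy\ge ct\sum_j\min(\tan\theta_j,\tan^2\theta_j)\ge ct\,\tau_t.$$

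For (d), use (4) to get
$$L_t\ge\sum_j\sin^2\theta_j=\sum_{i,j}\frac{t^2\langle u_i,\Delta u'_j\rangle^2}{(t^2+\alpha_i^2)(t^2+\alpha_j'^2)}.$$
Integrate each term against $w$ over $t\ge\epsilon+\alpha_i+\alpha_j'$. ∎

We will also need the oblique projection
$$\Pi_{ab}=\begin{pmatrix}I\\a\end{pmatrix}(I+ba)^{-1}\begin{pmatrix}I&b\end{pmatrix}.$$
Here $\Pi_{ba}=\Pi_{ab}^T$, and $\Pi_a:=\Pi_{aa}$ is the orthogonal projection onto the graph of $a$. If $y_j,z_j$ are principal vectors of the two graphs, then $\Pi_{ab}=\sum_jy_jz_j^T/\cos\theta_j$. So
$$\Pi_{ab}=\Pi_a\Pi_b+\Xi_t,\qquad\Xi_t=\sum_j\frac{\sin^2\theta_j}{\cos\theta_j}\,y_jz_j^T.\tag{7}$$
The eigenvalues of $(\Pi_a-\Pi_b)^2$ are the numbers $\sin^2\theta_j$, each taken twice.

### 3.2. Continuity Results

The first-order effect of a removal is described by
$$J=\frac2\pi\int wJ_t,\qquad J_t=(I+ab)^{-1}+(I+ba)^{-1}-(I+a^2)^{-1}-(I+b^2)^{-1}.$$

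**Proposition 1.** *We have $\operatorname{Tr}J=\dot S$ and $\int\|J_t\|_{\rm Tr}\le CS$.*

*Proof.* The first claim follows from (1) and (5). Next, $\operatorname{Tr}J_t=-\frac t2\partial_tL_t$. By Lemma 2(a), it therefore suffices to bound the trace of the positive part $(J_t)_+$. By Fatou's lemma, we may assume that $A$ and $B$ are invertible.

Let $T\succ0$ solve $B=TAT$, and put
$$H=(I-T)(I+T)^{-1},\qquad M=\tfrac12(I+T)A^{1/2},\qquad X=(I+H)M,\qquad Y=(I-H)M.$$
Then $H$ is a symmetric contraction, $A=XX^T$ and $B=YY^T$. The matrix $\Lambda=X^TY=M^T(I-H^2)M$ satisfies $0\preceq\Lambda\preceq M^TM$.

With $\varphi_t=\Lambda(t^2+\Lambda^2)^{-1}$, we have $I-(I+ab)^{-1}=X\varphi_tY^T$. Moreover,
$$X\varphi_tY^T+Y\varphi_tX^T=2M\varphi_tM^T-F_t,\qquad F_t:=2HM\varphi_tM^TH\succeq0.$$
Hence $J_t\preceq2I+F_t$.

By (7), $J_t$ is also the upper left block of $\Xi_t+\Xi_t^T-(\Pi_a-\Pi_b)^2$. At most $L_t$ angles exceed $\pi/3$. Separating their terms in $\Xi_t$ gives $J_t=J'+J''$, with $\|J'\|_{\rm Tr}\le6L_t$ and $\operatorname{rank}J''\le2L_t$. Take the trace of $J''\preceq2I+F_t-J'$ over the positive eigenspace of $J''$. This yields
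$$\operatorname{Tr}(J_t)_+\le CL_t+\operatorname{Tr}F_t.$$

It remains to integrate $\operatorname{Tr}F_t$. Work in an eigenbasis of $E=MM^T$, with eigenvalues $e_i$. We have $\int\varphi_t=\arctan(\Lambda/t_0)\preceq C\Lambda(\Lambda+\epsilon)^{-1}$, and $x/(x+\epsilon)$ is operator monotone. Thus
$$\int\operatorname{Tr}F_t\le C\operatorname{Tr}\big[HE^2(E+\epsilon)^{-1}H\big]\le C\mathcal E,\qquad\mathcal E:=\sum_{i,j}H_{ij}^2\frac{(e_i+e_j)^2}{e_i+e_j+\epsilon}.$$

To bound $\mathcal E$, define
$$Z=H-\epsilon\int_0^\infty e^{-\epsilon s}e^{-sE}He^{-sE}\,ds,\qquad\text{so that}\quad Z_{ij}=\frac{H_{ij}(e_i+e_j)}{e_i+e_j+\epsilon}.$$
Then $\|Z\|_{\rm Op}\le2$ and $2\|E^{1/2}Z\|^2+\epsilon\|Z\|^2=\mathcal E$. Since $E\preceq\epsilon I+E^2(E+\epsilon)^{-1}$, we also have $\|E^{1/2}HZ\|^2\le5\mathcal E$.

Now $A=(I+H)E(I+H)$ and $B=(I-H)E(I-H)$. It follows that $\|A^{1/2}Z\|^2+\|ZB^{1/2}\|^2\le C\mathcal E$ and $\Delta=2(HE+EH)$. By Cauchy–Schwarz and Lemma 2(d),
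$$4\mathcal E^2=\langle Z,\Delta\rangle^2\le CS\big(\epsilon\|Z\|^2+\|A^{1/2}Z\|^2+\|ZB^{1/2}\|^2\big)\le CS\mathcal E.$$
So $\mathcal E\le CS$. ∎

### 3.3. Removing One Marginal

For a unit vector $v$, let $A_v$ be the compression of $A$ to $v^\perp$, and let $V=v\oplus v\in\mathbb R^{2m\times2}$. Define
$$\begin{aligned}
\lambda_t&=\big(a(I+a)^{-1}+b(I+b)^{-1}\big)[v],\\
\omega_t&=\|V^T\Xi_tV\|+\|(\Pi_a-\Pi_b)V\|^2,\\
\gamma_t&=\|V^T\Pi_a(I-\Pi_b)V\|+\|V^T\Pi_b(I-\Pi_a)V\|,\\
\zeta_t&=\lambda_t\omega_t+\omega_t^2+\gamma_t^2.
\end{aligned}$$
Since $\Pi_a(I-\Pi_b)=\Pi_a(\Pi_a-\Pi_b)$, we have $\gamma_t^2\le4\|(\Pi_a-\Pi_b)V\|^2\le4\omega_t$. Together with (7), this gives matrices $Q_t,Q'_t\succeq0$, independent of $v$, such that
$$\omega_t\le Q_t[v],\quad\operatorname{Tr}Q_t\le3\tau_t,\qquad\gamma_t^2\le Q_t'[v],\quad\operatorname{Tr}Q_t'\le8L_t.\tag{8}$$

Call $v$ *admissible* if $\lambda_{t_0}\le c_0$, for a sufficiently small absolute constant $c_0$. Then $\lambda_t\le c_0$ for all $t\ge t_0$.

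**Proposition 2.** *There is $\Omega\succeq0$ with $\operatorname{Tr}\Omega\le CS$ such that every admissible $v$ satisfies*
$$|S_\epsilon(A_v,B_v)-S+J[v]|\le\frac C\epsilon\Big(\Delta[v]^2+(A+B)[v]\,\Omega[v]\Big),\tag{9}$$
$$|S_\epsilon(A_v,B_v)-S|\le C\int\big(|J_t[v]|+\min(1,\zeta_t)\big).\tag{10}$$

*Proof.* **An exact formula.** Put $h_{ab}=V^T\Pi_{ab}V$ and $\psi(h)=\log(h_{11}^2+h_{12}h_{21})$. We have
$$\begin{pmatrix}I&-a\\b&I\end{pmatrix}^{-1}=\begin{pmatrix}(I+ab)^{-1}&a(I+ba)^{-1}\\-(I+ba)^{-1}b&(I+ba)^{-1}\end{pmatrix}.$$
Jacobi's identity for complementary minors gives $\log\det(I+a_vb_v)-\log\det(I+ab)=\psi(h_{ab})$. So the removal changes $L_t$ by
$$f(t)=\psi(h_{aa})+\psi(h_{bb})-\psi(h_{ab})-\psi(h_{ba}).$$

**Scales with $\omega_t\le c_0$.** Let $h_0=\operatorname{diag}(1,0)$. Then $\|h_{aa}-h_0\|\le C\lambda_t$. By (7), the four matrices are within $2(\omega_t+\gamma_t)$ of one another. Their combination $h_{aa}+h_{bb}-h_{ab}-h_{ba}$ has norm at most $2\omega_t$ and upper left entry $-J_t[v]$.

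The function $\psi$ is smooth near $h_0$, where its derivative is $h\mapsto2h_{11}$. A Taylor expansion about $h_{aa}$ therefore gives
$$f(t)=-2J_t[v]+\mathcal O(\zeta_t).\tag{11}$$
At these scales, $f(t)$ and $\zeta_t$ are $\mathcal O(1)$.

**The remaining scales.** Let $\mathcal B=\{t\ge t_0:\omega_t>c_0\}$. Its measure $\mu$ is finite by (8) and Lemma 2(c).

The removal replaces $A^{1/2}B^{1/2}$ by the rank-one perturbation $A^{1/2}(I-vv^T)B^{1/2}$. By interlacing, $\sum_j\sigma_j^2/(t^2+\sigma_j^2)$ changes by at most $1$. The same holds for the pairs $(A,A)$ and $(B,B)$, so $|tf'(t)|\le8$.

If $\mu>0$, every interval $[t,t+2\mu]$ contains a point outside $\mathcal B$. Hence $|f(t)|\le C+8\log(1+2\mu/t)$. This bound decreases in $t$, so
$$\int_{\mathcal B}|f|\le\int_0^\mu\big(C+8\log(1+2\mu/t)\big)dt\le C\mu\le C\int\min(1,\zeta_t).$$
With (6) and (11), this proves (10). On $\mathcal B$ we also have $|J_t[v]|\le2\omega_t\le C\zeta_t$. The left side of (9) is thus at most $C\int\zeta_t$.

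**The size of $\zeta_t$.** We have
$$\Pi_a(I-\Pi_b)=\begin{pmatrix}I\\a\end{pmatrix}(I+a^2)^{-1}(a-b)(I+b^2)^{-1}\begin{pmatrix}-b&I\end{pmatrix}.$$
Up to sign, each block is $\chi(a)(a-b)\tilde\chi(b)$, where $\chi,\tilde\chi\in\{\frac1{1+x^2},\frac x{1+x^2}\}$. For $x,y\ge0$,
$$|\chi(x)\tilde\chi(y)-\chi(0)\tilde\chi(0)|\le C\frac{\sqrt x+\sqrt y}{\sqrt{1+x+y}}.$$
Dividing entrywise in the bases of Lemma 2(d), we can write the block as
$$\chi(0)\tilde\chi(0)(a-b)+a^{1/2}Y+Yb^{1/2},\qquad\|Y\|^2\le CS/t.$$
The same applies to $\Pi_b(I-\Pi_a)$. Let $\Omega_t$ be the sum of $tQ_t$ and the eight matrices $t(Y^TY+YY^T)$. Then $\operatorname{Tr}\Omega_t\le CS$, and
$$\omega_t\le\Omega_t[v]/t,\qquad\gamma_t^2\le Ct^{-2}\big(\Delta[v]^2+(A+B)[v]\,\Omega_t[v]\big).\tag{12}$$

Next, with $Z=a^{1/2}b^{1/2}$,
$$a(I+ba)^{-1}=a^{1/2}(I+ZZ^T)^{-1}a^{1/2},\qquad a(I+ba)^{-1}b=a^{1/2}(I+ZZ^T)^{-1}Zb^{1/2}.$$
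These formulas, their versions with $a$ and $b$ exchanged, and $\operatorname{Tr}h_{ab}=1$ give $\|h_{ab}-h_0\|\le C(a+b)[v]$. Also $\lambda_t\le(a+b)[v]$.

Finally, $(\Pi_a-\Pi_b)^2=\Pi_a(I-\Pi_b)+\Pi_b(I-\Pi_a)$. With (7), this yields
$$\omega_t\le\|h_{ab}-h_{aa}\|+3\gamma_t\le C(a+b)[v]+3\gamma_t.$$
Therefore $\zeta_t\le C\big((a+b)[v]\,\omega_t+\gamma_t^2\big)$. Integrating (12) proves (9), with $\Omega=t_0\int t^{-2}\Omega_t$. ∎

For a random direction, (9) controls the mean change and (10) controls its tails.

**Proposition 3.** *Let $\operatorname{Tr}A,\operatorname{Tr}B\le\kappa$ and $m\ge C(1+\kappa/\epsilon)$. A uniform unit vector $v$ is admissible with probability at least $1-e^{-cm}$, and*
$$\big\|(S_\epsilon(A_v,B_v)-S)\mathbf 1_{\{v\text{ admissible}\}}\big\|_{L^p}\le CpS/m,\qquad p\ge1.$$

*Proof.* Let $x=\min(1,p/m)$. By (3) and (8),
$$\|\lambda_t\|_{L^{2p}}\le C\Big(\frac\kappa{tm}+x\Big),\qquad\|\omega_t\|_{L^{2p}}\le Cx\tau_t,\qquad\|\gamma_t^2\|_{L^p}\le CxL_t.$$
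The first bound, with $t=t_0$ and $p=cm$, gives admissibility by Markov's inequality.

If $\tau_t\le1$, then every $\cos\theta_j\ge\frac12$. Hence $\tau_t\le2L_t+\tau_t^2$ in all cases. With Lemma 2(c),
$$\|\min(1,\zeta_t)\|_{L^p}\le C\Big(\frac{\kappa xS}{mt^2}+xL_t+\min\Big(1,\frac{x^2S^2}{t^2}\Big)\Big).$$
The right side integrates to $\mathcal O(xS)$. So does $\|J_t[v]\|_{L^p}$, by (3) and Proposition 1. Now apply Minkowski's inequality to (10). ∎

A *step* replaces $(A,B)$ by $(A',B')=\frac m{m-1}(A_v,B_v)$. Apply (9), and Lemma 2(b) with $s=1-1/m$, to the pair $\frac m{m-1}(A,B)$. Since $\operatorname{Tr}J=\dot S$,
$$S_\epsilon(A',B')-S=\frac{\operatorname{Tr}J}m-J[v]+\mathcal O\Big(\frac S{m^2}+\frac{\Delta[v]^2+(A+B)[v]\,\Omega[v]}\epsilon\Big).\tag{13}$$
Here $J$, $\Omega$ and admissibility refer to the rescaled pair, and $\|J\|_{\rm Tr}+\operatorname{Tr}\Omega\le CS$. The leading term has mean zero whenever $\mathbb E\,vv^T=I/m$.

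### 3.4. Marginal Complexities

**Sampled marginals.** Let $K_0,K_1$ be continuous kernels with $K_i(x,x)\le\kappa$, and let $x_1,\dots,x_n$ be i.i.d. from $\rho$. For each kernel, form the matrix $\frac1nK(x_i,x_j)$ and raise its diagonal entries to $\kappa/n$. This amounts to adding independent noise that equalizes the variances. Denote the divergence between the two matrices by $\hat S_n$.

Put $\kappa_\epsilon=\min(\kappa,\kappa^2/\epsilon)$. By (1), all divergences considered here are at most $2\kappa_\epsilon$.

**Theorem 1 (Relative Bias of Sampled Marginals).** *Let $S=S_\epsilon(K_0,K_1)$ and $n\ge C(1+\kappa/\epsilon)$. Then*
$$|\mathbb E\hat S_n-S|\le C\,\frac{1+\kappa/\epsilon}n\,S,\qquad\mathbb E|\hat S_n-S|\le C\,\frac{1+\kappa/\epsilon}n\,S+C\sqrt{\frac{\kappa_\epsilon S}n}.$$

*Proof.* Start from $d$ points and repeatedly delete a uniformly chosen one. Each deletion is a step in which $v$ is a uniform coordinate vector. For $m>n$, every such $v$ is admissible, $\Delta[v]=0$ and $(A+B)[v]=2\kappa/m$.

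Let $D_m=\hat S_{m-1}-\hat S_m$, and let $\mathbb E_m$ denote expectation given the past. By (13),
$$|\mathbb E_mD_m|\le C\,\frac{1+\kappa/\epsilon}{m^2}\,\hat S_m,\qquad\mathbb E_m|D_m|\le\frac{C\hat S_m}m.$$
Iterating the first bound gives $\mathbb E\hat S_m=\big(1+\mathcal O(\frac{1+\kappa/\epsilon}m)\big)\mathbb E\hat S_d$ for $m\ge n$.

A step changes each of the three matrices in (1) by $\mathcal O(\kappa/m)$ in trace norm, and $g'\le\min(1,2\kappa/\epsilon)$ on $[0,\kappa]$. Mirsky's inequality gives $|D_m|\le C\kappa_\epsilon/m$. Thus $\mathbb ED_m^2\le C\kappa_\epsilon\mathbb E\hat S_d/m^2$. Splitting $\sum_mD_m$ into conditional means and orthogonal martingale differences gives
$$\mathbb E|\hat S_n-\hat S_d|\le C\,\frac{1+\kappa/\epsilon}n\,\mathbb E\hat S_d+C\sqrt{\frac{\kappa_\epsilon\mathbb E\hat S_d}n}.$$

The diagonal correction has Hilbert–Schmidt norm at most $\kappa/\sqrt d$. By (F1), (F2) and boundedness, $\hat S_d\to S$ in $L^1$. Let $d\to\infty$. ∎

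**Remark 1.** The order of the bias is attained. Take $\rho$ uniform on $\{\pm1\}$, $K_0=\kappa$ and $K_1(x,y)=\kappa xy$. Then $S=2g(\kappa)$ and $S-\mathbb E\hat S_n=2\mathbb Eg(\kappa|\bar x|)\sim2\kappa^2/(\epsilon n)$, where $\bar x$ is the sample mean.

The diagonal correction is also needed. On $[0,1]$, compare $K_1=0$ with an RBF kernel of variance $\kappa$ whose length scale tends to zero. Then $S\to0$, while the uncorrected estimate tends to $ng(\kappa/n)>0$.

**White-noise marginals.** Random locations cannot give a uniform relative error, because the kernels may differ only on a set that the sample misses. Random linear functionals avoid this problem. Let $\xi_1,\dots,\xi_n$ be independent Gaussian white noises on $L^2(\mathcal X,\rho)$. For $\operatorname{Tr}K\le\kappa$, define
$$\Phi(K)=\frac1n\big(\langle\xi_i,K\xi_j\rangle\big)_{i,j\le n}+\frac{\kappa-\operatorname{Tr}K}n\,I\ \in\ \mathrm{Sym}^+(n).$$
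The map $K\mapsto\langle\xi_i,K\xi_j\rangle$ extends from finite-rank to trace-class operators by continuity in $L^1$.

**Theorem 2 (Relative Error Concentration).** *Let $\operatorname{Tr}K_0,\operatorname{Tr}K_1\le\kappa$, $u\ge1$ and $n\ge C(\kappa/\epsilon+u)$. With probability at least $1-e^{-u}$,*
$$\big|S_\epsilon(\Phi K_0,\Phi K_1)-S_\epsilon(K_0,K_1)\big|\le C\Big(\sqrt{\frac un}+\frac\kappa{\epsilon n}\Big)S_\epsilon(K_0,K_1).$$

*Proof.* We first treat distinct $A,B\in\mathrm{Sym}^+(d)$ with equal traces at most $\kappa$. In this part we may replace $\kappa$ by $\max(\kappa,\epsilon)$, since $1/n\le\sqrt{u/n}$.

Starting from $(A_d,B_d)=(A,B)$, take steps with uniform unit vectors. Then $(A_n,B_n)$ is $d/n$ times the compression of $(A,B)$ to a uniform $n$-dimensional subspace. With $S=S_\epsilon(A,B)$ and $\Delta_m=A_m-B_m$, we follow
$$X_m=\frac{S_\epsilon(A_m,B_m)}S,\qquad Y_m=\frac{\operatorname{Tr}(A_m+B_m)}\kappa,\qquad Z_m=\frac{\operatorname{Tr}\Delta_m}{\sqrt{\kappa S}}.$$
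Stop when one of them has moved by more than $1$ from its initial value, or after an inadmissible vector is drawn. In an inadmissible step, count the increment of $X$ as zero.

Before stopping, $(\operatorname{Tr}\Delta_m)^2\le\kappa S$, and $\|\Delta_m\|^2\le C\kappa S$ by Lemma 2(d). By (2) and Proposition 3, all three increments have conditional $L^p$ norms at most $Cp/m$. Those of $Y$ and $Z$ have conditional mean zero.

For $X$, (2) and (3) give
$$\mathbb E_m\Big(\Delta_m[v]^2+(A_m+B_m)[v]\,\Omega[v]\Big)\le C\kappa S/m^2.$$
Excluding inadmissible vectors changes the mean of the leading term of (13) by $\mathcal O(Se^{-cm})$. The conditional mean increment of $X$ is therefore $\mathcal O(\kappa/(\epsilon m^2))$. These means sum to $\mathcal O(\kappa/(\epsilon n))$.

By Bernstein's inequality, with probability at least $1-6e^{-u}$, each stopped process moves by at most $C(\sqrt{u/n}+\kappa/(\epsilon n))<1$. An inadmissible vector occurs with probability at most $\sum_{m>n}e^{-cm}\le e^{-u}$. Outside these events there is no stopping. Replacing $u$ by $u+2$ proves the claimed bound for $(A_n,B_n)$.

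Next, let $K_0\ne K_1$ act on $\mathbb R^{d_0}$. Apply the first part to
$$K_i\oplus\frac{\kappa-\operatorname{Tr}K_i}{d-d_0}\,I_{d-d_0},\qquad i=0,1.$$
By (F1), their divergence tends to $S_\epsilon(K_0,K_1)$ as $d\to\infty$. Let $U$ consist of the first $d_0$ columns of a uniform $n\times d$ matrix with orthonormal rows. The rescaled compressions are
$$\frac dn\,UK_iU^T+\frac dn\,\frac{\kappa-\operatorname{Tr}K_i}{d-d_0}\,(I-UU^T).$$
Since $\sqrt d\,U$ tends in law to a standard Gaussian matrix, they tend jointly in law to $(\Phi K_0,\Phi K_1)$. The bound passes to the limit.

Finally, general $K_0,K_1$ are trace-norm limits of finite-dimensional compressions, and the bound passes to that limit as well. ∎

**Corollary 1 (Johnson–Lindenstrauss Lemma).** *Let $K_1,\dots,K_N$ have traces at most $\kappa$, with $N\ge2$, and let $0<\delta<1$. If*
$$n\ge C\Big(\frac\kappa{\epsilon\delta}+\frac{\log N}{\delta^2}\Big),$$
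*then, with probability at least $1-1/N$, the matrices $\Sigma_i=\Phi(K_i)$ satisfy*
$$|S_\epsilon(\Sigma_i,\Sigma_j)-S_\epsilon(K_i,K_j)|\le\delta\,S_\epsilon(K_i,K_j)\quad\text{for all }i,j.\tag{14}$$

*Proof.* Take $u=3\log N$ in Theorem 2 and use a union bound. ∎

Mean functions add a squared Hilbert distance to (1). The functionals $\xi_i/\sqrt n$ preserve it by the classical lemma, so the corollary extends to GPs that are not centered.

## 4. Optimality

We now show that no other choice of matrices improves the dependence on $\kappa/\epsilon$ and $N$. For the Hilbert–Schmidt distance, size $\mathcal O(\sqrt{\log N})$ would suffice at fixed $\delta$, because an $n\times n$ matrix has order $n^2$ entries. Both terms must therefore come from the non-Euclidean part of the divergence.

**Theorem 3 (Optimal Dimension).** *There are absolute constants $\delta_0,c,C>0$ with the following property. If $\kappa/\epsilon\ge C$ and $N\ge(\kappa/\epsilon)^4$, there are $N$ covariance operators of trace at most $\kappa$ such that any $\Sigma_1,\dots,\Sigma_N\in\mathrm{Sym}^+(n)$ satisfying (14) with $\delta=\delta_0$ have*
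$$n\ge c\,(\kappa/\epsilon+\log N).$$

The idea of extracting anticommutation relations from distances is taken from Regev & Vidick (2019), who use it for the nuclear norm at distortion tending to one. We obtain such relations at constant distortion from the Poincaré inequality on a cycle (cf. Linial & Magen, 2000).

**Families of projections.** For $\Sigma\in\mathrm{Sym}^+(n)$, let $P(\Sigma)=(\Pi_{\Sigma/t})_{t\ge t_0}$. Families of matrices are multiplied pointwise in $t$. For $0<\beta<1$, put
$$\operatorname{tr}_wX=\frac1\pi\int w\operatorname{Tr}X_t,\qquad\|X\|_w^2=\operatorname{tr}_wX^TX,\qquad\Psi_\beta(X)=\tfrac12\operatorname{tr}_w\ell_\beta(X),$$
where $\ell_\beta(x)=-\log(1-(1-\beta^2)x)$.

On $[0,1]$ we have $|\ell_\beta'(x)-\ell_\beta'(0)|\le x/\beta^2$. So, for $0\preceq X,X'\preceq I$, the Hoffman–Wielandt inequality gives
$$\Big|\Psi_\beta(X)-\Psi_\beta(X')-\tfrac{1-\beta^2}2\operatorname{tr}_w(X-X')\Big|\le\beta^{-2}\|X-X'\|_w(\|X\|_w+\|X'\|_w).\tag{15}$$

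**Lemma 3.** *Let $P=P(A)$, $P'=P(B)$ and $S=S_\epsilon(A,B)$. Then*
$$(1-\beta)S\le\Psi_\beta\big((P-P')^2\big)\le S,\qquad S\le\|P-P'\|_w^2\le2S.$$

*Proof.* By Lemma 1,
$$0\le L_t-\sum_j\ell_\beta(\sin^2\theta_j)=\sum_j\log(1+\beta^2\tan^2\theta_j)\le L_{t/\beta}.$$
Since $w$ is nondecreasing, $\frac1\pi\int wL_{t/\beta}\le\beta S$. This proves the first pair of bounds.

By convexity, $\ell_\beta(x)\le2x\log(1/\beta)$. Letting $\beta\to1$ gives $S\le\|P-P'\|_w^2$. The last bound follows from $\sum_j\sin^2\theta_j\le L_t$. ∎

Let $k$ be a large multiple of $8$. We write $\approx$ for equality up to $\mathcal O(k^{-1/2})$, in absolute value for numbers and in $\|\cdot\|_w$ for families.

**Lemma 4.** *Suppose that matrices $\Sigma_\phi$, $\phi\in\frac{2\pi}k\mathbb Z_k$, satisfy*
$$\Big|S_\epsilon(\Sigma_\phi,\Sigma_{\phi'})-2\big(1-|\cos\tfrac{\phi-\phi'}2|\big)\Big|\le k^{-4}.$$
*Put $P_\phi=P(\Sigma_\phi)$, $M=\frac12(P_0+P_\pi)$, $D=\frac12(P_0-P_\pi)$ and $D'=\frac12(P_{\pi/2}-P_{3\pi/2})$. Then*
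$$P_\phi\approx M+D\cos\phi+D'\sin\phi,\qquad\|D\|_w^2\approx\tfrac12,\qquad DD'+D'D\approx0.$$

*Proof.* By Lemma 3, neighboring $P_\phi$ have squared distance at most $2(\pi/k)^2+2k^{-4}$. Antipodal ones have squared distance at least $2-k^{-4}$. For the Fourier coefficients $\hat P_j$, Parseval's identity gives
$$\sum_{j\ne0}\frac{\sin^2(\pi j/k)}{\sin^2(\pi/k)}\|\hat P_j\|_w^2\le\tfrac12+\mathcal O(k^{-2}),\qquad\sum_{j\ne0}\|\hat P_j\|_w^2\ge\tfrac12-k^{-4}.$$
The ratio of sines is at least $2$ for $j\ne0,\pm1$. These frequencies thus have total weight $\mathcal O(k^{-2})$, and contribute $\mathcal O(k^{-1/2})$ at each of the $k$ points. This proves the first claim.

It also gives $\|D\|_w^2+\|D'\|_w^2\approx1$. Each summand is at least $\frac12-k^{-4}$, which proves the second claim.

Any two projections with midpoint $M_1$ and half-difference $D_1$ satisfy $D_1^2=M_1-M_1^2$. Apply this to the antipodal pairs at $\phi=\pm\pi/4$. All matrices involved have bounded operator norm, so $\frac12(D\pm D')^2\approx M-M^2$. Subtracting the two relations proves the last claim. ∎

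*Proof of Theorem 3.* We construct one family for each term, repeating members if it has fewer than $N$. Each family consists of multiples of rank-$r$ projections with a common trace, which we rescale to $1$ together with $\epsilon$.

Since $0\le s-g(s)\le C\sqrt{\epsilon s}$, we have $|S_\epsilon-W_2^2|\le C\sqrt{r\epsilon}$ on such a family. Once the absolute constant $k$ is fixed, choose $\delta_0$ and $c_1$ so small that $kc_1^4\le1$, and that $r\epsilon\le c_1$ and (14) imply
$$|S_\epsilon(\Sigma_i,\Sigma_j)-W_2^2(K_i,K_j)|\le k^{-4}.\tag{16}$$

**The term $\kappa/\epsilon$.** Use the common trace $\kappa$, and let $q$ be maximal with $r=2^q\le c_1\kappa/\epsilon$. Let $\mathcal R$ be the $4^q-1$ tensor products of $q$ Pauli matrices other than the identity, viewed as real symmetric matrices of size $2r$. We use four standard properties:

- They are traceless, mutually orthogonal involutions, and any two commute or anticommute.
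- For $q\ge2$, at least a third of the ordered pairs are distinct and commute.
- Any two anticommute with a common third.
- The matrix of commutation signs $\chi(R,R')$ is a submatrix of a Hadamard matrix of order $4^q$, so $\|\chi\|_{\rm Op}\le2^q$.

Write $K_R=(I+R)/(2r)$. For each anticommuting pair $R,R'$, include the $k$ operators $K_{R\cos\phi+R'\sin\phi}$. There are at most $k16^q\le N$ operators in all. On each such cycle, all principal angles between two ranges have cosine $|\cos\frac{\phi-\phi'}2|$. By (16), Lemma 4 applies to the images.

Let $\Sigma_R$ be the image of $K_R$, and put
$$P_R=P(\Sigma_R),\qquad D_R=\tfrac12(P_R-P_{-R}),\qquad\Gamma_{RR'}=D_RD_{R'}+D_{R'}D_R.$$
By Lemma 4, $\|D_R\|_w^2\approx\frac12$, and $\Gamma_{RR'}\approx0$ for anticommuting pairs. By the third property, all midpoints $\frac12(P_R+P_{-R})$ are approximately equal, and hence so are all $D_R^2$.

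Fix $R_0\in\mathcal R$ and let $X_0=2D_{R_0}^2$. For any $R,R'\in\mathcal R$, the families $X_\pm=(P_R-P_{\pm R'})^2$ satisfy
$$X_\pm\approx X_0\mp\Gamma_{RR'},\qquad\operatorname{tr}_w(X_++X_-)\approx2\operatorname{tr}_wX_0,$$
the latter by the parallelogram law. Lemma 3 and (15) now give
$$\big|S_\epsilon(\Sigma_R,\Sigma_{R'})+S_\epsilon(\Sigma_R,\Sigma_{-R'})-2\Psi_\beta(X_0)\big|\le C\beta+C\beta^{-2}\big(k^{-1/2}+\|\Gamma_{RR'}\|_w\big).$$

By (16), the sum of the two divergences is $\approx4-2\sqrt2$ for anticommuting pairs, and $\approx2$ for distinct commuting pairs. Choose $\beta$ small and then $k$ large. Comparing the two cases shows that distinct commuting pairs have $\|\Gamma_{RR'}\|_w\ge c$, with $c$ independent of $k$. For $k$ large enough, therefore,
$$\sum_{R,R'}\chi(R,R')\,\|\Gamma_{RR'}\|_w^2\ge c\,16^q.\tag{17}$$

We bound the same sum from above. At a fixed $t$, with $\mathbb F$ the tensor flip,
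$$\|\Gamma_{RR'}\|^2=2\langle D_R^2,D_{R'}^2\rangle+2\langle\mathbb F(D_R\otimes D_R),D_{R'}\otimes D_{R'}\rangle.$$
Each vector indexed by $R$ here has squared norm at most $\|D_R\|^4\le n\|D_R\|^2$. Use $\|\chi\|_{\rm Op}\le2^q$ and integrate in $t$. The sum in (17) is then at most
$$4\cdot2^q\,n\sum_R\|D_R\|_w^2\le Cn\,8^q.$$
Hence $n\ge c2^q\ge c\kappa/\epsilon$.

**The term $\log N$.** Use $r=1$ and the common trace $\epsilon/c_1\le\kappa$, so that $\epsilon=c_1$ after rescaling. Take $N'=\lfloor\sqrt{N/k}\rfloor$ orthonormal vectors $e_i$. For each pair, include the $k$ projections onto $e_i\cos\frac\phi2+e_j\sin\frac\phi2$.

Let $\Sigma_i$ be the image of $e_ie_i^T$. For $i\ne j$, (16) and Lemma 4 give
$$S_\epsilon(\Sigma_i,\Sigma_j)\approx2\approx\|P(\Sigma_i)-P(\Sigma_j)\|_w^2.$$
If all angles of this pair were at most $\pi/6$ for all $t\ge t_0$, then by (6) the left side would be at most $\frac23$ of the right side. So $\theta_1(t)>\pi/6$ for some $t\ge t_0$. By Lemma 2(c), this $t$ is at most $C$. By Lemma 1, $\theta_1(t_0)\ge c$.

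Consequently, the matrices $\Pi_{\Sigma_i/t_0}-\Pi_{\Sigma_1/t_0}$ are $c$-separated in operator norm. By Lemma 2(c), their Hilbert–Schmidt norms are at most $C$. Discarding singular values below $c/4$ leaves matrices of bounded rank and norm that are $c/2$-separated. Each factors through two bounded matrices with $\mathcal O(n)$ entries. A volume bound on the factors gives $N'\le e^{Cn}$, so $n\ge c\log N$. ∎

## 5. Conclusion

We have shown that, at a small fixed relative error and in the range of Theorem 3, the Sinkhorn geometry of $N$ GPs needs dimension $\Theta(\kappa/\epsilon+\log N)$ in the worst case. Random linear marginals attain this dimension. Entropic regularization therefore does improve relative accuracy, with $\kappa/\epsilon$ taking the place of the rank.

In Theorem 2, regularization enters only through the $1/n$ term. In Theorem 1, the leading relative term is $\sqrt{\kappa_\epsilon/(nS)}$, and for a fixed pair of distinct kernels $S/\kappa_\epsilon$ is bounded above and below uniformly in $\epsilon$. This is consistent with the nearly identical relative errors that Mallasto (2021) observed for different $\epsilon$ on the unit interval.

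Our lower bound concerns fixed $\delta$ and $N\ge(\kappa/\epsilon)^4$. It does not determine the best dependence on $\delta$ for maps that may depend on the GPs.

## References

Abdullah, A., Kumar, R., McGregor, A., Vassilvitskii, S., and Venkatasubramanian, S. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

Bai, Z. and Silverstein, J. W. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. In *NIPS*, 2013.

De Cock, K. and De Moor, B. Subspace angles between ARMA models. *Systems & Control Letters*, 46, 2002.

Genevay, A., Peyré, G., and Cuturi, M. Learning generative models with Sinkhorn divergences. In *AISTATS*, 2018.

Harrow, A. W., Montanaro, A., and Short, A. J. Limitations on quantum dimensionality reduction. arXiv:1012.2262, 2010.

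Janati, H., Muzellec, B., Peyré, G., and Cuturi, M. Entropic optimal transport between (unbalanced) Gaussian measures has a closed form. arXiv:2006.02572, 2020.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

Linial, N. and Magen, A. Least-distortion Euclidean embeddings of graphs: Products of cycles and expanders. *Journal of Combinatorial Theory, Series B*, 79, 2000.

Mallasto, A. Estimating 2-Sinkhorn divergence between Gaussian processes from finite-dimensional marginals. arXiv:2102.03267, 2021.

Mallasto, A., Gerolin, A., and Minh, H. Q. Entropy-regularized 2-Wasserstein distance between Gaussian measures. arXiv:2006.03416, 2020.

Masarotto, V., Panaretos, V. M., and Zemel, Y. Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhya A*, 81, 2019.

Minh, H. Q. Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. arXiv:2011.07489, 2020.

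Minh, H. Q. Convergence and finite sample approximations of entropic regularized Wasserstein distances in Gaussian and RKHS settings. arXiv:2101.01429, 2021a.

Minh, H. Q. Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes. arXiv:2104.12368, 2021b.

Naor, A., Pisier, G., and Schechtman, G. Impossibility of dimension reduction in the nuclear norm. arXiv:1710.08896, 2017.

Regev, O. and Vidick, T. Bounds on dimension reduction in the nuclear norm. arXiv:1901.09480, 2019.

Sarlós, T. Improved approximation algorithms for large matrices via random projections. In *FOCS*, 2006.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
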